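# An almost-linear time approximation scheme for the 1-Wasserstein distance between persistence diagrams under shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding a constant to a function slides its persistence diagram along the diagonal. When the baseline of the data is unknown, one therefore wants the smallest 1-Wasserstein distance between one diagram and any such shift of another. Chen and Wang raised this problem after giving near-linear time $O(\log\Delta)$-approximations for diagrams in fixed position. We give a $(1+\varepsilon)$-approximation over all shifts in almost-linear time. For $n$ points with polynomially bounded integer coordinates and fixed $\varepsilon$, it takes time $n\cdot 2^{\tilde O(\sqrt{\log n})}$. After preprocessing within the same bound, the distance at any given integer shift can be $(1+\varepsilon)$-approximated in time $2^{\tilde O(\sqrt{\log n})}$. Exact minimization needs essentially quadratic time under the 3SUM conjecture.

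## 1 Introduction

Persistent homology summarizes a function on a shape by a multiset of points in the plane, its persistence diagram [10]. Data analysis with these summaries depends on comparing them quickly. A common measure is the 1-Wasserstein distance, the cost of the cheapest matching in which points may also be sent to the diagonal.

This distance is sensitive to changes that often carry no information. Adding a constant $t$ to the function moves every point of its diagram by $(t,t)$. Rescaling a point cloud does the same to a diagram drawn on logarithmic axes [24]. The natural remedy is to minimize the distance over $t$. Chen and Wang [8] propose this in their concluding remarks as a further use of quadtree methods.

The minimization is not convex. A shift can change which points are treated as noise, and there may be linearly many local minima of nearly equal value. Evaluating each one with a near-linear time algorithm takes quadratic time. To our knowledge, no subquadratic algorithm was known with any constant approximation factor.

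**Related work in optimal transport and shape matching.** For diagrams in fixed position, practical methods were developed by Kerber et al. [17] and by Dey and Zhang [9]. Chen and Wang [8] adapted the quadtree embedding [15] and flowtree [5] to obtain an $O(\log\Delta)$-approximation. Planar optimal transport has near-linear time $(1+\varepsilon)$-approximations [18, 12]. It also has $O(1/\delta)$-approximate sketches of size $\Delta^{O(\delta)}$ [2], which build on [14]. Embeddings into $L_1$ must lose a factor $\Omega(\log\Delta)$ [13].

The closest work on shifts is by Sheehy, Kisielius and Cavanna [24], who minimize the bottleneck distance exactly in $O(n^{3.5})$ time. Optimal transport under translation is studied in [19, 7, 6]. For equal total masses, aligning the centroids gives a 2-approximation. This fails for diagrams, because a point of negligible persistence can move the centroid arbitrarily far.

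**New work.** Our algorithm has two parts.

- In Section 3 we show that all shifts of comparable cost can be matched crudely by concatenating translates of $O(\log(n\Delta))$ stored flowtree matchings. The reason is that the difference of two good shifts is an approximate period of the diagram, and approximate periods have few generators. This leads to the main results, Theorems 5 and 6.
- In Section 4 we show how to estimate the optimal cost from such a crude matching while reading very little of it (Theorem 4). Sampling recursively at every quadtree level would read the whole input. We reduce the depth of the recursion to about the square root of the number of levels.

Several ingredients are borrowed. The choice of generators is the cube-doubling argument of Babai and Szemerédi [4]. Our graph uses Arora's portals [3], and Lemma 11 is a form of Lipschitz truncation [1]. Improving a crude flow by continuous optimization follows Sherman [25]. The iteration is Peaceman–Rachford splitting [22], in the form used by Eyre and Milton [11]. Section 4.3 combines Kleinman's policy iteration [20] with the logarithmic bound for triangular truncation [21]. Evaluating an iteration lazily by nested sampling is familiar from [16, 23].

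## 2 Preliminaries

### 2.1 Persistence diagrams and 1-Wasserstein distance

A persistence diagram is a finite multiset of points $x=(x_1,x_2)$ with $x_1<x_2$. Fix any $\ell_q$ norm $\|\cdot\|$ on the plane, $1\le q\le\infty$. Let $h(x)$ be the distance from $x$ to the diagonal, and put $h(A)=\sum_{x\in A}h(x)$.

An *augmented matching* of diagrams $A$ and $B$ pairs some points of $A$ with distinct points of $B$. A pair $(x,y)$ costs $\|x-y\|$, and an unpaired point $x$ costs $h(x)$. The least total cost is the metric $d_W(A,B)$. Write $Q+t$ for the diagram $Q$ moved by $(t,t)$, and define
$$W(t)=d_W(P,Q+t),\qquad d^{\rm sh}(P,Q)=\min_{t\in\mathbb R}W(t).$$

The inputs $P$ and $Q$ are nonempty and have $n$ points in total, with integer coordinates in $[0,\Delta]$. The accuracy $\varepsilon\in(0,1/2]$ is fixed, and hidden constants may depend on it. We put
$$L=\lceil C\log(n\Delta)\rceil,\qquad \mathcal T=\exp\big(O(\sqrt L\,\log^4L)\big),$$
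where $C$ is a sufficiently large constant. We use the real RAM with floor and square roots. "With high probability" means with probability at least $1-1/(n\Delta)$.

**Observation 1.** We have $W(t)\le h(P)+h(Q)$, with equality if $|t|\ge3\Delta$. For integer $t$, either $W(t)=0$ or $W(t)\ge1/2$.

Both statements follow from $1/2\le h(x)\le\Delta$. We therefore only need to treat shifts with $|t|<3\Delta$.

### 2.2 Relation to optimal transport

For a finitely supported signed measure $\mu$ of total mass zero, let $\mathrm{OT}(\mu)$ be the least cost of moving its positive part to its negative part. This is a norm. By Kantorovich duality it equals the maximum of $\int\phi\,d\mu$ over 1-Lipschitz functions $\phi$.

Let $\bar x=(x_2,x_1)$ be the mirror image of $x$, and put $A^\circ=\sum_{x\in A}(\delta_x-\delta_{\bar x})$. A reflection argument, given in Appendix A, removes the diagonal from the problem.

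**Observation 2.** $\mathrm{OT}(A^\circ-B^\circ)=2\,d_W(A,B)$.

A *plan* for $\mu$ is a multiset of directed segments $u\to u'$, with distinct integer endpoints, such that $\sum(\delta_u-\delta_{u'})=\mu$. Its *length* is $\sum\|u-u'\|$. An augmented matching of cost $c$ gives a plan for $A^\circ-B^\circ$ of length $2c$ as follows:

- a pair $(x,y)$ with $x\ne y$ gives $x\to y$ and $\bar y\to\bar x$;
- an unpaired $x\in A$ gives $x\to\bar x$;
- an unpaired $y\in B$ gives $\bar y\to y$.

A segment has *class* $k$ if $2^{k-1}<\|u-u'\|_\infty\le2^k$. A *range query* specifies a class and two axis-parallel rectangles. It returns the number and the total length of the segments of that class that start in the first rectangle and end in the second. For a plan with $O(n)$ segments, four-dimensional range trees answer such queries in time $L^{O(1)}$, after $nL^{O(1)}$ preprocessing. The same trees serve for any translate or reversal of the plan.

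### 2.3 Quadtree-based approximation

The modified flowtree algorithm of Chen and Wang returns an augmented matching whose expected cost is within $O(L)$ of optimal. Keeping the best of $O(L)$ runs gives the following.

**Theorem 3 ([8]).** Let $A,B$ be diagrams with $O(n)$ integer points and coordinates of size $2^{O(L)}$. In time $nL^{O(1)}$ one can compute an augmented matching that has cost $O(L)\,d_W(A,B)$ with probability $1-2^{-L}$.

## 3 Approximating 1-Wasserstein distances under shifts

### 3.1 Description of the algorithm

We use the following estimator, which is constructed in Section 4.

**Theorem 4.** Suppose we can make range queries to a plan for $\mu$ of length $M$, whose endpoints lie in a known square of side less than $2^{L-1}$. With $\mathcal T$ time and queries, we can estimate $\mathrm{OT}(\mu)$ within an additive error
$$\varepsilon\big(\mathrm{OT}(\mu)+M/L^3\big),$$
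with probability $1-2^{-L}$.

We need to supply this estimator with a short plan for each shift, without writing the plan down.

**Covers.** A *cover at scale $R$* is a data structure that receives an integer $t$ with $|t|<3\Delta$ and does one of two things.

- It answers "far". This is allowed only if $W(t)>R$.
- It returns a plan for $P^\circ-(Q+t)^\circ$ of length $O(L^3R)$. The plan is described as a union of $O(L)$ translated, possibly reversed, stored plans.

A range query to a returned plan takes time $L^{O(1)}$.

We build covers for $O(L)$ consecutive powers of two $R$, in decreasing order. The largest is at least $h(P)+h(Q)$. The smallest is so small that its returned plans have length less than $1$. The construction uses the function
$$G(\beta)=\sum_{y\in Q}\min\{h(y),\beta\}.$$
For $0<a<h(Q)$, let $\beta(a)$ be the first of $1,2,4,\dots$ at which $G\ge a$. Note that $\beta(a)<2\Delta$. A *$\beta$-interval* is an interval $[i\beta,(i+1)\beta)$ with $i\in\mathbb Z$. A *$\beta$-sample* is a point $y\in Q$ drawn with probability $\min\{h(y),\beta\}/G(\beta)$.

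Suppose first that $h(Q)\le48LR$. If $h(P)>h(Q)+R$, the cover always answers "far". Otherwise it returns the plan of the empty matching, stored separately for $P$ and for $Q$.

If $h(Q)>48LR$, put $\beta=\beta(2R)$ and $\beta'=\beta(48LR)$, and proceed as follows.

1. Draw $O(L)$ $\beta$-samples. For each sample $y$ and each $x\in P$, list the left endpoints of the $\beta$-intervals that meet $[x_1-y_1-\beta,\ x_1-y_1+\beta]$.
2. Pass each listed $t$ with $|t|<3\Delta$ to the cover at scale $16R$. If it returns a plan, use Theorem 4 with a small constant accuracy to estimate $W(t)$ within $W(t)/20+R/2$. Let $T$ consist of the shifts whose estimate is at most $10R$. If $T$ is empty, the cover always answers "far".
3. Fix $t_0\in T$ and put $s(t)=\beta'\lfloor(t-t_0)/\beta'\rfloor$. Start with $S=\{0\}$ and scan $T$. Whenever $s(t)\notin S$, declare $s(t)$ a *generator* and replace $S$ by $S+\{-s(t),0,s(t)\}$. With each element of $S$, keep one expression for it as a signed sum of distinct generators.
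4. Use Theorem 3 to store a plan for $P^\circ-(Q+t_0)^\circ$. Also store a plan for $Q^\circ-(Q+s)^\circ$ for each generator $s$ and each power of two $s$ with $1\le s<\beta'$.

Given $t$, let $t'$ be the left endpoint of its $\beta$-interval. If $t'\notin T$, answer "far". Otherwise $0\le t-t_0-s(t')<\beta'$, because $\beta$ divides $t_0$, $t'$ and $\beta'$. Expand $s(t')$ in generators and the remainder in binary. This gives a sequence $t_0,t_1,\dots,t_k=t$ whose steps are stored shifts or their negatives. Return the plan corresponding to
$$P^\circ-(Q+t)^\circ=\big(P^\circ-(Q+t_0)^\circ\big)+\sum_{i=1}^k\big((Q+t_{i-1})^\circ-(Q+t_i)^\circ\big).\tag{1}$$

**Distance queries.** Given $t$, find the smallest scale whose cover returns a plan. If this is the smallest scale of all, output $0$. Otherwise apply Theorem 4 to the plan and halve the result.

**Minimization.** First multiply all coordinates by $\lceil8n/\varepsilon\rceil$, and update $\Delta$. For each power of two $\beta$ with $1\le\beta<2\Delta$, draw $O(L/\varepsilon)$ $\beta$-samples. For each sample $y$ and each $x\in P$, list the multiples of $\beta$ within $(1+2/\varepsilon)\beta$ of $x_1-y_1$. Also list $0$. Query every listed shift, and return the one with the least estimate, scaled back.

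Our main results are as follows.

**Theorem 5.** The diagrams $P$ and $Q$ can be preprocessed in time $n\mathcal T$ so that, for any integer $t$, the distance $d_W(P,Q+t)$ can be approximated within a factor $1\pm\varepsilon$ in time $\mathcal T$, with high probability.

**Theorem 6.** In time $n\mathcal T$ one can compute, with high probability, a shift $t$ with
$$d_W(P,Q+t)\le(1+\varepsilon)\,d^{\rm sh}(P,Q),$$
together with a $(1\pm\varepsilon)$-approximation of $d^{\rm sh}(P,Q)$.

The running time is $n^{1+o(1)}$ whenever $\log\Delta\le(\log n)^{2-c}$ for some $c>0$. Proposition 14 in Appendix A shows that exact computation is 3SUM-hard.

### 3.2 Approximation guarantees

**Lemma 7.**

(a) $d_W(Q,Q+s)\le2G(|s|)$. In particular, $d_W(Q,Q+s)\le4a$ for integers $0\le s<\beta(a)$.

(b) Suppose $d_W(A,Q+s)\le G(\beta)/2$. Then, with probability at least $1/2$, a $\beta$-sample $y$ satisfies $|s-(x_1-y_1)|\le\beta$ for some $x\in A$.

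(c) The shifts $s$ that satisfy the hypothesis of (b) meet at most $6|A|$ of the $\beta$-intervals.

*Proof.* (a) For each $y$, either pair $y$ with its translate, at cost at most $2|s|$, or leave both unpaired, at cost $2h(y)$. For the second claim, if $\beta(a)=1$ then $s=0$. Otherwise concavity gives $G(s)\le2G(\beta(a)/2)<2a$.

(b) In an optimal matching, a point $y$ that is unpaired, or paired at distance more than $\beta$, pays at least $\min\{h(y),\beta\}$. Such points therefore carry at most half of the sampling probability.

(c) Choose one such shift from each interval that contains one. By (b), some $y$ satisfies the conclusion for at least half of the chosen shifts. A fixed $y$ can do so for at most $3|A|$ of them. ∎

**Lemma 8.** With high probability, the construction gives a cover at every scale. It takes time $n\mathcal T$.

*Proof.* The case $h(Q)\le48LR$ follows from $W(t)\ge h(P)-h(Q)$. In the other case, assume inductively that the cover at scale $16R$ is correct.

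Suppose $W(t)\le R$. By Lemma 7(b), the left endpoint $t'$ of its $\beta$-interval is listed, except with probability $2^{-L}$. By Lemma 7(a), $W(t')\le9R$, so $t'$ passes Step 2. Thus the answer "far" is always justified. Conversely, every member of $T$ has $W\le12R$, and hence
$$d_W(Q,Q+t-t_0)\le24R\qquad(t\in T).\tag{2}$$

Let $s_1,\dots,s_j$ be the generators at any moment. Their $2^j$ subset sums are distinct, since an equality would express some generator as a signed sum of earlier ones. As $|s_i|\le8\Delta$, we have $2^j\le8j\Delta+1$. Therefore $j\le L$.

Next we bound $|S|$. Write $s_i=s(t^{(i)})$ with $t^{(i)}\in T$. An element $\sum_i\sigma_is_i$ of $S$, where $\sigma_i\in\{-1,0,1\}$, lies within $j\beta'$ of the shift
$$s=\sum_i\sigma_i\,(t^{(i)}-t_0).$$
By (2), shift invariance and the triangle inequality,
$$d_W(Q,Q+s)\le24LR\le G(\beta')/2.$$
By Lemma 7(c), these shifts $s$ meet at most $6n$ of the $\beta'$-intervals. All elements of $S$ are multiples of $\beta'$, so $|S|=O(nL)$. Step 3 therefore takes time $nL^{O(1)}$.

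By (2) and Lemma 7(a), each pair of diagrams in Step 4 is at distance $O(LR)$. Each stored plan thus has length $O(L^2R)$. The plan (1) has $O(L)$ terms, so its length is $O(L^3R)$. Its coordinates have size $O(L\Delta)$, as Theorem 4 requires.

Over all scales there are $nL^{O(1)}$ calls to Theorem 4 and $O(L^2)$ calls to Theorem 3. A union bound over these calls, and over the $O(\Delta)$ shifts at each scale, completes the proof. ∎

*Proof of Theorem 5.* The largest cover always returns a plan. If the smallest cover returns one, then $W(t)=0$ by Observations 1 and 2. Otherwise let $R$ be the scale found. The cover at scale $R/2$ answered "far", so $W(t)>R/2$. The plan therefore has length $O(L^3W(t))$, and the error in Theorem 4 is $O(\varepsilon)W(t)$, with an absolute constant. Rescale $\varepsilon$. ∎

**Lemma 9.** With high probability, the minimization procedure lists a shift $t$ with $W(t)\le(1+4\varepsilon)\min_{s\in\mathbb Z}W(s)$.

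*Proof.* Let $t^*$ be an optimal integer shift and put $a=W(t^*)$. Fix an optimal matching at $t^*$. Let $G^*$ be defined like $G$, but summing only over the paired points of $Q$.

When the shift changes to $t$, we can keep a pair at an extra cost of at most $2|t-t^*|$. We can also break it, at an extra cost of at most $2h(y)$, where $y$ is its point in $Q$. Hence
$$W(t)\le a+2G^*(|t-t^*|).$$

If $G^*\le\varepsilon a$ everywhere, the listed shift $0$ suffices. Otherwise let $\beta$ be the first of $1,2,4,\dots$ with $G^*(\beta)>\varepsilon a$. Let $t$ be the left endpoint of the $\beta$-interval of $t^*$. Either $\beta=1$ and $t=t^*$, or $G^*(\beta)\le2G^*(\beta/2)\le2\varepsilon a$. In both cases $W(t)\le(1+4\varepsilon)a$.

Give each $y\in Q$ the weight $\min\{h(y),\beta\}$. The unpaired points weigh at most $a<G^*(\beta)/\varepsilon$. The points paired at distance more than $2\beta/\varepsilon$ weigh at most $\varepsilon a/2<G^*(\beta)/2$. So a $\beta$-sample is paired within distance $2\beta/\varepsilon$ with probability at least $\varepsilon/4$. Any such sample causes $t$ to be listed. ∎

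*Proof of Theorem 6.* Suppose that $W(t)<1/4$ for some real $t$, before the coordinates are multiplied. Then every point is paired, and every pair differs by $(k,k)$, where $k$ is the integer nearest to $t$. So the optimum is either $0$, attained at an integer, or at least $1/4$.

After multiplication, a nonzero optimum is at least $2n/\varepsilon$. Since $W$ is $2n$-Lipschitz, restricting to integer shifts loses a factor of at most $1+\varepsilon$. The list has $O(nL^2)$ entries. Apply Lemma 9 and Theorem 5, and rescale $\varepsilon$. ∎

## 4 Estimating optimal transport from a crude plan

This section proves Theorem 4. We may assume $M>0$. Put
$$\tau=M/L^4,\qquad b=\lceil5\log_2L\rceil,\qquad p=4^b,\qquad r=\lceil16/\varepsilon\rceil+1.$$

### 4.1 Description of the estimator

**The graph.** Move the endpoints into $[0,2^{L-1})^2$, and then translate them all by one uniformly random integer vector in that square. Let $\Omega=\{0,\dots,2^L-1\}^2$. Let $\pi_j$ round both coordinates down to multiples of $2^j$, and put $V_j=\pi_j(\Omega)$. A *$j$-cell* is a fiber of $\pi_j$ in $\Omega$.

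For $0\le j<L$, the *nodes of level $j$* are the $(j+b)$-cells. Under inclusion they form a tree with $L$ levels, where equal cells on different levels count as different nodes. We write $v'\preceq v$ if $v'$ is in the subtree of $v$.

The *grid* of a level-$j$ node $v$ is $v\cap V_j$, which has at most $p$ points. Its edge set $E_v$ joins all pairs of grid points at $\ell_\infty$ distance at most $r2^j$. These edges have level $j$. Edges of different nodes are regarded as distinct. Each edge $e=(u,u')$ has a fixed orientation and length $\ell_e=\|u-u'\|$.

A *flow* $f$ assigns a real number to each edge, measured in units of cost. For a flow $f$ and a function $\phi$ on $\Omega$, put
$$\partial f=\sum_{e=(u,u')}f_e\,\frac{\delta_u-\delta_{u'}}{\ell_e},\qquad \nabla\phi(e)=\frac{\phi(u)-\phi(u')}{\ell_e}.$$
Then $\langle f,\nabla\phi\rangle=\int\phi\,d(\partial f)$ and $\mathrm{OT}(\partial f)\le\|f\|_1$.

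**Stages.** The algorithm is a sequence of *stages*. A stage defines some data at every node. At a given node it uses fresh randomness and spends time
$$Z=\exp(O(\log^2L)),$$
counting each range query and each read of an earlier stage as one step.

We analyze the stages as if they were computed everywhere. In fact we evaluate them only on demand, and cache the results. A value in stage $k$ then costs $Z^{O(k)}$. Our goal is to use only $O(\sqrt L\log^2L)$ stages.

There are $2^{O(L)}$ values in total. We repeat every estimate $O(L)$ times and take the median, so that with probability $0.99$ all estimates meet their stated error bounds. We assume this event below. If a failure makes a later step undefined, the run is abandoned.

**Masses.** Let $m_v$ be the sum, over all segment endpoints in $v$, of the length of the segment. Range queries compute it. The root has mass $2M$, and the mass of an internal node is the sum of the masses of its children. A node is *active* if $m_v>0$. A flow is *$\kappa$-bounded* if $|f_e|\le\kappa m_v$ for all $v$ and all $e\in E_v$.

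Suppose $|a(v')|\le\kappa m_{v'}$ for all nodes $v'$. Then
$$\sum_{v'\preceq v}a(v')\ \text{ can be estimated within }\pm\theta m_v\text{ from }(\kappa L/\theta)^{O(1)}\text{ samples.}\tag{3}$$
To do so, choose a level uniformly and descend from $v$ to that level, choosing children in proportion to their masses. Then apply Hoeffding's inequality to $a(v')/m_{v'}$.

**The initial flow.** Discard a segment $u\to u'$ of class $k$ if its endpoints lie in different $(k+b)$-cells. Route each remaining segment along $u,\pi_1u,\pi_2u,\dots$ up to level $\min\{k+b,L\}$, and then down to $u'$ in the same way. Each nontrivial step between $\pi_ju$ and $\pi_{j+1}u$ is an edge of level $j$.

Call the resulting flow $f^0$. It is $2^{b+1}$-bounded, and $\|f^0\|_1\le2^{b+3}M$. Each entry is computed by $O(L)$ range queries. For each class $k$, these count the segments with one endpoint in the relevant $j$-cell and the other in the $(k+b)$-cell containing it.

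**One round.** Given a flow $f$, define for $u\in V_i$
$$\mathrm{load}(i,u)=\sum_{e\text{ of level}\,\le i}|f_e|\cdot\#\{\text{endpoints }u'\text{ of }e:\ \pi_iu'=u\}.$$
For an edge $e=(u,u')$ of level $i$, put $\omega_e=\mathrm{load}(i,u)+\mathrm{load}(i,u')$. Then
$$\omega_e\ge|f_e|,\qquad \sum_e\omega_e\le2L(2r+1)^2\|f\|_1.\tag{4}$$

Put $\theta=1/(6p^2L^5)$. For $e\in E_v$, the quantity $\omega_e$ is a sum over the subtree of $v$. Using (3), compute weights $w_e$ with
$$\omega_e+\theta m_v\le w_e\le\omega_e+3\theta m_v.$$
From now on the round uses only the edges of active nodes.

Put $\alpha=\varepsilon/(L(2r+1)^2)$ and $\lambda=\varepsilon^2/12$, and define
$$\psi(s)=\frac\lambda2s^2+\begin{cases}s^2/(2\alpha)+\alpha/2,&|s|\le\alpha,\\ |s|,&|s|>\alpha.\end{cases}$$
The round approximates the flow $g^*$ that minimizes
$$\sum_ew_e\,\psi(g_e/w_e)\quad\text{subject to}\quad\partial g=\partial f.\tag{5}$$

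The slopes of $\psi'$ lie in $[\lambda,\lambda\chi]$, where $\chi=1+1/(\alpha\lambda)=O(L)$. Put $\gamma=\lambda\sqrt\chi$, and define a piecewise linear map $F:\mathbb R\to\mathbb R$ by
$$F\big(s+\psi'(s)/\gamma\big)=s-\psi'(s)/\gamma.$$
We apply $F$ to vectors entrywise. Let $\|y\|_w^2=\sum_ew_ey_e^2$, and let $\Pi$ be the orthogonal projection, in this norm, onto the space of gradients $\nabla\phi$.

Starting from $y=0$, perform $O(\sqrt L\log L)$ iterations of
$$y\leftarrow F(y)+2\,\Pi\big(f/w-F(y)\big).\tag{6}$$
The projection is approximated by Lemma 13 below. Finally put $s=(y+F(y))/2$ and clip its entries to $[-\Lambda,\Lambda]$, for a suitable $\Lambda=L^{O(1)}$. The new flow is $f'=ws$.

**Output.** Perform $J=\lceil\log_2(2^{b+3}L^4)\rceil=O(\log L)$ rounds, starting from $f^0$. Using (3), estimate the norm $\|f^J\|_1$ of the last flow within $\tau$, and output this estimate.

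### 4.2 Approximation guarantees

For distinct $u,u'\in\Omega$, let $\iota(u,u')$ be the least $i$ such that they share an $i$-cell. Define
$$\rho(u,u')=\|u-u'\|+8\cdot2^{\iota(u,u')-b},$$
and $\rho(u,u)=0$. This is the sum of a metric and an ultrametric. Let $\mathrm{OT}_\rho$ be the transport norm for $\rho$. The endpoints of an edge $e$ are at $\rho$-distance at most $9\ell_e$, so $\mathrm{OT}_\rho(\partial f)\le9\|f\|_1$.

**Lemma 10.** With probability at least $0.9$,
$$\mathrm{OT}(\partial f^0-\mu)=O(\tau)\quad\text{and}\quad\mathrm{OT}_\rho(\partial f^0)\le\mathrm{OT}(\mu)+O(\tau).$$

*Proof.* Two points $u,u'$ lie in different $i$-cells with probability at most $2\|u-u'\|/2^i$. Hence each segment is discarded with probability at most $2^{1-b}$. Summing over $i$ also gives
$$\mathbb E\big[\rho(u,u')-\|u-u'\|\big]\le32L2^{-b}\|u-u'\|.$$
Apply this bound to all the segments, and to the pairs of a fixed optimal transport for $\mu$. Together these have length at most $2M$. Since $\partial f^0$ differs from $\mu$ only by the discarded segments, Markov's inequality gives both claims. ∎

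The next lemma is the geometric step. It shows that any flow provides capacities, of total size only $O(L)$ times its cost, within which a nearly optimal flow fits.

**Lemma 11.** For every flow $f$ there is a flow $g$ with
$$\partial g=\partial f,\qquad|g_e|\le23\,\omega_e/\varepsilon,\qquad\|g\|_1\le(1+\varepsilon)^2\,\mathrm{OT}_\rho(\partial f).$$

*Proof.* The flow $f$ itself satisfies the first two conditions. By linear programming duality, it suffices to show that every $z=\nabla\phi$ satisfies
$$\langle f,z\rangle\le(1+\varepsilon)^2\,\mathrm{OT}_\rho(\partial f)+\frac{23}\varepsilon\sum_e\omega_e(|z_e|-1)_+.\tag{7}$$

Call $u\in V_j$ *$j$-safe* if, for every $i\ge j$, all level-$i$ edges at $\pi_iu$ have $|z_e|\le1+\varepsilon$. We claim that $\phi$ is $(1+\varepsilon)^2$-Lipschitz for $\rho$ on the set of points that are $j$-safe for some $j<L$.

Let $u$ be $j$-safe and $u'$ be $j'$-safe, with $j\le j'$ and $u\ne u'$. Let $i\ge j$ be the first level at which $\pi_iu$ and $\pi_iu'$ are equal or joined by a level-$i$ edge. Consider the path that climbs from $u$ to $\pi_iu$, crosses to $\pi_iu'$, and descends to $u'$. All its edges have $|z_e|\le1+\varepsilon$. Indeed, the climb and the crossing are controlled by $u$, and the descent has no nontrivial steps below level $j'$.

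If $i=j$, the path is the single edge from $u$ to $u'$. Otherwise its length is at most $\|u-u'\|+8\cdot2^i$. In that case the two points were not joined at level $i-1$, for one of two reasons:

- They were in different nodes. Then $\iota(u,u')\ge i+b$.
- They were too far apart. Then $\|u-u'\|>(r-1)2^{i-1}\ge8\cdot2^i/\varepsilon$.

In all cases the length is at most $(1+\varepsilon)\rho(u,u')$, which proves the claim.

Extend $\phi$ from the safe points to a function $\tilde\phi$ on $\Omega$ with the same Lipschitz bound, and put $\tilde z=\nabla\tilde\phi$. Then
$$\langle f,\tilde z\rangle\le(1+\varepsilon)^2\,\mathrm{OT}_\rho(\partial f),\qquad|\tilde z_e|\le9(1+\varepsilon)^2<21.$$

Suppose $z_e\ne\tilde z_e$ for an edge $e$ of level $j$. Then one of its endpoints is not $j$-safe. Some edge $e'$ witnesses this, so $|z_{e'}|>1+\varepsilon$, and $|f_e|$ is counted in $\omega_{e'}$. Therefore
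$$|z_e-\tilde z_e|\le(|z_e|-1)_++22\le(|z_e|-1)_++\frac{22}\varepsilon(|z_{e'}|-1)_+.$$
Multiplying by $|f_e|$ and summing over these edges proves (7). ∎

**Lemma 12.** Let $f$ be $\kappa$-bounded, with $1\le\kappa\le\exp(O(\log^2L))$ and $\|f\|_1\le L^{O(1)}M$. One round takes $O(\sqrt L\log L)$ stages. Its output $f'$ is $\kappa L^{O(1)}$-bounded and satisfies
$$\|f'\|_1\le(1+\varepsilon)^3\,\mathrm{OT}_\rho(\partial f)+\varepsilon\|f\|_1+2\tau,\qquad\mathrm{OT}_\rho(\partial f'-\partial f)\le9\tau.$$

*Proof.* The flow $g$ of Lemma 11 vanishes at inactive nodes, so it is admissible in (5). We have $|s|\le\psi(s)\le|s|+\alpha/2+\lambda s^2/2$. Using (4) and $|g_e|\le23w_e/\varepsilon$, we get
$$\|g^*\|_1\le\Big(1+\frac{23\lambda}{2\varepsilon}\Big)\|g\|_1+\frac\alpha2\sum_ew_e\le(1+\varepsilon)^3\,\mathrm{OT}_\rho(\partial f)+\varepsilon\|f\|_1+\tau.$$
Since $\partial g^*=\partial f$, both inequalities of the lemma follow once we show $\|f'-g^*\|_1\le\tau$.

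Put $s^0=f/w$ and $s^*=g^*/w$. The constraint in (5) says that $\Pi s^*=\Pi s^0$. Optimality says that $\psi'(s^*)$ is a gradient. Thus $y^*=s^*+\psi'(s^*)/\gamma$ satisfies
$$\Pi\big(s^0-F(y^*)\big)=\psi'(s^*)/\gamma,$$
so $y^*$ is a fixed point of (6).

We have $F(0)=0$, and the slopes of $F$ have absolute value at most
$$\frac{\sqrt\chi-1}{\sqrt\chi+1}\le1-\frac1{\sqrt\chi}.$$
Since $I-2\Pi$ is an isometry, (6) is a contraction with this factor. It follows that
$$\|s^*\|_w\le\|y^*\|_w\le2\sqrt\chi\,\|s^0\|_w.$$
Also $\|s^0\|_w^2\le\|f\|_1$, because $w_e\ge|f_e|$.

Let each projection have relative error $\eta\le1/(4\sqrt\chi)$. In one iteration, the error $\|y-y^*\|_w$ then changes from $D$ to at most
$$\Big(1-\frac1{2\sqrt\chi}\Big)D+6\eta\sqrt\chi\,\|s^0\|_w.$$
After $O(\sqrt\chi\log(1/\eta))$ iterations it is $O(\eta\chi)\|s^0\|_w$. The same bound holds for $\|s-s^*\|_w$ before clipping. By Cauchy–Schwarz, the clipped flow satisfies
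$$\|f'-g^*\|_1\le\Big(\sum_ew_e\Big)^{1/2}O(\eta\chi)\,\|s^0\|_w+\frac{\|s^*\|_w^2}\Lambda.$$
Now $\sum_ew_e$, $\|s^0\|_w^2$ and $\|s^*\|_w^2$ are all at most $L^{O(1)}M$. So some $\eta=L^{-O(1)}$ and $\Lambda=L^{O(1)}$, chosen independently of $\kappa$, make this error at most $\tau$.

Finally, for $e\in E_v$ we have $w_e\le(4p^2L\kappa+3\theta)m_v$ and $|f'_e|\le\Lambda w_e$. This gives the boundedness of $f'$. It also shows that Lemma 13 applies, which gives the number of stages. ∎

*Proof of Theorem 4.* Apply Lemma 12 inductively. In all rounds, $\mathrm{OT}_\rho(\partial f^i)\le9\|f^0\|_1+9J\tau$. Hence the costs $\|f^i\|_1$ stay below $L^{O(1)}M$, with a fixed exponent. The flows remain $\exp(O(\log^2L))$-bounded, since $J=O(\log L)$.

On the event of Lemma 10, iterating the first inequality of Lemma 12 gives
$$\|f^J\|_1\le\frac{(1+\varepsilon)^3}{1-\varepsilon}\big(\mathrm{OT}(\mu)+O(J\tau)\big)+2^{-J}\|f^0\|_1.$$
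In the other direction,
$$\|f^J\|_1\ge\mathrm{OT}(\partial f^J)\ge\mathrm{OT}(\mu)-O(J\tau).$$
We have $2^{-J}\|f^0\|_1\le\tau$ and $J\tau=o(M/L^3)$. After rescaling $\varepsilon$, the output has the required accuracy with probability at least $0.89$.

There are $O(\sqrt L\log^2L)$ stages, so the running time is $Z^{O(\sqrt L\log^2L)}=\mathcal T$. Take the median of $O(L)$ independent runs. ∎

### 4.3 Computing projections locally

It remains to apply $\Pi$ in few stages. Gaussian elimination from the leaves upward would take $L$ stages. Instead we improve an approximate elimination at all levels simultaneously.

**Lemma 13.** Suppose $\theta m_v\le w_e\le\kappa m_v$ for all $e\in E_v$, and let $\kappa,1/\theta,1/\eta\le\exp(O(\log^2L))$. After $O(\log^4L)$ preparatory stages, the following holds. For any vector $y$ defined by earlier stages, two more stages define a vector $\hat y$ with $\|\hat y-\Pi y\|_w\le\eta\|y\|_w$.

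*Proof.* Only active nodes are considered. For positive definite forms, $X\approx_\delta Y$ means $e^{-\delta}Y\le X\le e^\delta Y$. We write $|\cdot|$ for the Euclidean norm. We may assume $\eta\le\delta_0$, where $\delta_0=c/\log^2L$ and $c>0$ is a small absolute constant.

**Step 1: coordinates.** Normalize $\phi(0,0)=0$. At a node $v$ of level $j$, interpolate $\phi$ from $v\cap V_{j+1}$ to $v\cap V_j$, one axis at a time. A new point receives the average of its two neighbors, or the value of its only neighbor if it is last in its row or column.

Let $x_v$ be the vector of differences between $\phi$ and this interpolant at the new points, divided by $2^j$. Write $x_{(v)}$ for the coordinates of the strict ancestors of $v$, and $x_{[v]}=(x_{(v)},x_v)$. The vectors $x_v$ are free coordinates for $\phi$, and $x_{[v]}$ determines $\phi$ on the grid of $v$.

Interpolation does not increase the largest difference quotient between neighbors along an axis. Adding the new coordinates increases it by at most $2\|x_v\|_\infty$. Conversely, each interpolated value is an average over points joined to the new point by edges of $E_v$. Hence
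$$\max_{e\in E_v}|\nabla\phi(e)|\le4L\|x_{[v]}\|_\infty,\qquad\|x_v\|_\infty\le2\max_{e\in E_v}|\nabla\phi(e)|.\tag{8}$$

With $\nu=\eta\theta/(40Lp)$, define the quadratic forms
$$A_v(x_{[v]})=\sum_{e\in E_v}w_e\nabla\phi(e)^2+\nu m_v|x_{[v]}|^2,\qquad\mathcal A=\sum_vA_v,\qquad\mathcal D=\sum_vm_v|x_v|^2.$$
Additivity of the masses gives $\sum_vm_v|x_{[v]}|^2\le L\mathcal D$. Together with (8), this gives, for some $\kappa_0\le\exp(O(\log^2L))$,
$$\mathcal A\approx_{\eta/10}\|\nabla\phi\|_w^2,\qquad\frac{m_v}{\kappa_0}I\le A_v\le\kappa_0m_vI,\qquad\frac{\mathcal D}{\kappa_0}\le\mathcal A\le\kappa_0L\,\mathcal D.$$

**Step 2: rules and random walks.** A *rule* $K$ consists of linear maps $K_v$ that predict $x_v$ from $x_{(v)}$. At the root the prediction is $0$. Its residuals are $\xi_v=x_v-K_vx_{(v)}$. Call $K$ *$\delta$-accurate* if there are positive definite matrices $D_v$ with
$$\mathcal A(x)\approx_\delta\sum_v\xi_v^{\mathsf T}D_v\xi_v.$$

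The cost of following $K$ below $v$ is the quadratic form in $x_{[v]}$ defined by
$$C_v(x)=A_v(x)+\sum_{c\text{ child of }v}C_c(x,K_cx).$$
A *guide* for $K$ is a family of forms $B_v$ with
$$B_v(x)\ge A_v(x)+\sum_cB_c(x,K_cx),\qquad B_v\le\kappa_1m_vI.$$
Here $\kappa_1\le\exp(O(\log^2L))$ is fixed in Step 4. By induction, $C_v\le B_v$.

Given a guide and a nonzero $x_{[v]}$, walk down from $v$, extending $x$ by the rule. At a node $u$, do the following:

- stop with probability $A_u(x_{[u]})/B_u(x_{[u]})$;
- move to the child $c$ with probability $B_c(x_{[c]})/B_u(x_{[u]})$;
- abort with the remaining probability.

The ratios telescope, so
$$\Pr[\text{the walk stops at }u]=A_u(x_{[u]})/B_v(x_{[v]}).\tag{9}$$
The total stopping probability is $C_v(x_{[v]})/B_v(x_{[v]})$. We can therefore estimate $C_v$ at the unit vectors and their pairwise sums, and recover its matrix by polarization. The dimension is at most $pL$, and $C_v\ge m_vI/\kappa_0$. Thus one stage gives forms $\hat C_v\approx_{\eta_1}C_v$, for any $\eta_1\ge\exp(-O(\log^2L))$.

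**Step 3: improving a rule.** Suppose $K$ is $\delta$-accurate, where $\eta/10\le\delta\le\delta_0$. Let $K'_vx_{(v)}$ minimize $\hat C_v(x_{(v)},\cdot)$, and let $D'_v$ be the $x_v$-block of $\hat C_v$. We show that $K'$ is $\delta/2$-accurate with the matrices $D'_v$, provided $\eta_1$ is small enough.

The definition of $C_v$ telescopes to
$$\mathcal A(x)=\sum_v\big[C_v(x_{(v)},x_v)-C_v(x_{(v)},K_vx_{(v)})\big].$$
Let $H_v$ be the $x_v$-block of $C_v$, and put $\zeta_v=H_v^{1/2}\xi_v$. The summand for $v$ has the form $|\zeta_v|^2+2\langle\zeta_v,(N\zeta)_v\rangle$, where $(N\zeta)_v$ depends linearly on the $\zeta$-coordinates of the strict ancestors of $v$. So
$$\mathcal A(x)=|\zeta|^2+2\langle\zeta,N\zeta\rangle,$$
and $N$ is strictly block triangular, with the $L$ levels as blocks.

Taking $\xi$ supported at one node shows that $H_v\approx_\delta D_v$. Hence $\mathcal A\approx_{2\delta}|\zeta|^2$, and $\|N+N^{\mathsf T}\|\le3\delta$. By repeatedly halving the range of levels, we can write $N$ as a sum of $\lceil\log_2L\rceil$ matrices, each a direct sum of submatrices of $N+N^{\mathsf T}$. Therefore
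$$\|N\|\le3\delta\lceil\log_2L\rceil.$$

Let $x_v^\circ$ minimize $C_v(x_{(v)},\cdot)$. Completing the square gives $H_v^{1/2}(x_v-x_v^\circ)=\zeta_v+(N\zeta)_v$. Thus
$$\sum_v\big|H_v^{1/2}(x_v-x_v^\circ)\big|^2=\mathcal A(x)+|N\zeta|^2=\big(1+O(\delta^2\log^2L)\big)\,\mathcal A(x).\tag{10}$$

The computed minimizer $x'_v=K'_vx_{(v)}$ satisfies
$$\big|H_v^{1/2}(x'_v-x_v^\circ)\big|^2=C_v(x_{(v)},x'_v)-C_v(x_{(v)},x_v^\circ)\le3\eta_1C_v(x_{[v]})\le3\eta_1\kappa_0\kappa_1A_v(x_{[v]}).$$
Sum this over $v$, and combine it with (10) and $D'_v\approx_{\eta_1}H_v$. It follows that $K'$ has accuracy
$$O\big(\delta^2\log^2L+\sqrt{\eta_1\kappa_0\kappa_1}\big).$$
This is at most $\delta/2$ when $c$ is small and $\eta_1$ is a small multiple of $\eta^2/(\kappa_0\kappa_1)$, or less.

We also need a guide for $K'$. For $v$ of level $j$, put $B'_v=e^{(2j+1)\eta_1}\hat C_v$. Since $K'_c$ minimizes $\hat C_c$,
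$$A_v(x)+\sum_cB'_c(x,K'_cx)\le A_v(x)+e^{(2j-1)\eta_1}\sum_c\hat C_c(x,K_cx)\le e^{2j\eta_1}C_v(x)\le B'_v(x).$$
Moreover $B'_v\le e^{2L\eta_1}B_v$. Step 4 controls this growth.

**Step 4: reaching an accurate rule.** Replace $A_v$ by $A_v+\sigma m_v|x_v|^2$, so that $\mathcal A$ becomes $\mathcal A+\sigma\mathcal D$. Steps 2 and 3 still apply, because they use only the lower bound on $A_v$.

For $\sigma_0=\kappa_0L/\delta_0$, the zero rule is $\delta_0$-accurate, with $D_v=\sigma_0m_vI$. At a node of level $j$, take $B_v=(j+1)(\kappa_0+\sigma_0)m_vI$. This is a guide for $\kappa_1=2L(\kappa_0+\sigma_0)$, with a factor $2$ to spare.

Now alternate between improving the rule and multiplying $\sigma$ by $e^{-\delta_0/2}$. The first operation gives accuracy $\delta_0/2$, and the second worsens it to at most $\delta_0$. Decreasing $\sigma$ preserves the guide. Once $\sigma\le\delta_0/(2\kappa_0)$, the next decrease can go directly to $0$. Then improve the rule $O(\log(1/\eta))$ more times, to reach accuracy $\eta/10$.

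This takes $O(\log^4L)$ stages. We choose $\eta_1$ small enough that the guide grows by a total factor of at most $2$.

**Step 5: projecting.** For the final rule, define a linear map $U:\zeta\mapsto\nabla\phi$ by
$$x_v=K_vx_{(v)}+D_v^{-1/2}\zeta_v.$$
Its range is the space of gradients, and $\|U\zeta\|_w^2\approx_{\eta/5}|\zeta|^2$. Hence $\|UU^*-\Pi\|\le\eta/2$ and $\|U\|\le2$.

Consider the column $z$ of $U$ for coordinate $i$ of node $v$. It is obtained by starting from $x_{[v]}=(0,D_v^{-1/2}\mathbf e_i)$ and following the rule. It is supported on the edges in the subtree of $v$. To estimate the entry $\langle z,y\rangle_w$ of $U^*y$, run the walk from this starting vector. Output $0$ if it aborts. If it stops at $u$, output
$$\frac{B_v(x_{[v]})}{A_u(x_{[u]})}\sum_{e\in E_u}w_ez_ey_e.$$

By (9), this estimate is unbiased. Since $\sum_{e\in E_u}w_ez_e^2\le A_u(x_{[u]})$, Cauchy–Schwarz bounds its second moment by
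$$B_v(x_{[v]})\sum_{u\preceq v}\sum_{e\in E_u}w_ey_e^2.$$
Here $B_v(x_{[v]})\le2\kappa_0\kappa_1$, because $D_v\ge m_vI/(2\kappa_0)$.

Each edge occurs in these sums for at most $pL$ pairs $(v,i)$. So medians of means of $(\kappa_0\kappa_1pL/\eta)^{O(1)}$ walks define, in one stage, a vector $\hat\zeta$ with
$$|\hat\zeta-U^*y|\le\eta\|y\|_w/4.$$
A second stage evaluates $\hat y=U\hat\zeta$ at any node by following the path from the root. The total error is at most $\eta\|y\|_w$. ∎

## 5 Concluding remarks

We have shown that the 1-Wasserstein distance between persistence diagrams can be minimized over all diagonal shifts, to within $1+\varepsilon$, in almost-linear time. The result is asymptotic. The factor $\mathcal T$ is far too large for practical use, and we report no experiments.

The reduction in Section 3 loses only polylogarithmic factors, so any faster estimator in Theorem 4 would carry over directly. The square root in $\mathcal T$ comes from the factor $L$ in (4). It would be interesting to know whether time $n\,(\log n\Delta)^{O(1)}$ is possible for a constant approximation factor. Our argument uses the fact that the 1-Wasserstein distance comes from a norm, and it does not cover the $p$-Wasserstein distances with $p>1$.

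## A Additional proofs

*Proof of Observation 2.* The plan constructed in Section 2.2 shows that $\mathrm{OT}(A^\circ-B^\circ)\le2d_W(A,B)$.

For the converse, $d_W$ is the transport cost in the upper half-plane with the diagonal collapsed to a point. By duality, there is a 1-Lipschitz function $\phi$ on that half-plane, vanishing on the diagonal, with
$$\sum_{x\in A}\phi(x)-\sum_{y\in B}\phi(y)=d_W(A,B).$$
Extend it by $\phi(\bar x)=-\phi(x)$. The extension is 1-Lipschitz, because reflection preserves the norm and a segment between the two half-planes crosses the diagonal. Its integral against $A^\circ-B^\circ$ is $2d_W(A,B)$. ∎

**Proposition 14.** Suppose $d^{\rm sh}$ can be computed exactly in time $O(n^{2-c})$, for some $c>0$, on diagrams with polynomially bounded integer coordinates. Then 3SUM on polynomially bounded integers can be solved in time $O(n^{2-c})$.

*Proof.* We are given sets $X,Y,Z\subseteq[-U,U]$ of $k$ integers each, and must decide whether $x+y=z$ has a solution. Write $[a,H]$ for the point $(a-H,a+H)$. Its distance to the diagonal is $\gamma H$, where $\gamma=\|(1,1)\|$. Put $H=k+1$, $D=10H$ and $F=10DU$, and let
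$$P=\{[Dx,1]:x\in X\}\cup\{[F+Dz,H]:z\in Z\},$$
$$Q=\{[-Dy,1]:y\in Y\}\cup\{[F,H]\}.$$
A common shift makes all coordinates nonnegative. Call a point *low* or *high* according to whether its second parameter is $1$ or $H$.

Measure a matching by its saving relative to $h(P)+h(Q)$. A pair that contains a low point saves at most $2\gamma$. If $x+y=z$, then the shift $Dz$ saves at least $2\gamma H+2\gamma$.

Suppose there is no solution. If $t$ is at distance at least $2H$ from every $Dz$, then a pair of high points saves nothing. The total saving is then at most $2\gamma(k+1)=2\gamma H$. Otherwise $t$ is within $2H$ of some $Dz$. In that case no pair containing a low point saves anything, and the saving is again at most $2\gamma H$. The value of $d^{\rm sh}(P,Q)$ therefore decides the instance. ∎
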